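# Dense Subhypergraph Detection with Unknown Lower-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test for a dense subhypergraph in an $m$-uniform random hypergraph on $N$ vertices whose edge probabilities are products of unknown weights, one for each set of $k<m$ vertices. The case $k=1$ is the rank-one model. For every $k\ge2$ we prove a phase transition at edge density $N^{-\alpha}$, where $\alpha=(m-k)\binom mk/(\binom mk-1)$. Above this density, a conditional scan test attains the sharp detection boundary for subhypergraphs of sublinear size, even when the unknown weights outnumber the observed edges by a power of $N$. Below it, no valid test has nontrivial power, even if the location of the subhypergraph is known. There is no logarithmic gap between the two regimes.

**MSC2020:** Primary 62G10; secondary 05C80, 05C65.

**Keywords:** detection boundary, heterogeneous hypergraph, higher-order interaction, conditional test, phase transition.

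## 1. Introduction

Let $\mathcal V=\{1,\dots,N\}$ and fix integers $1\le k<m$. We call the $m$-subsets $e$ of $\mathcal V$ *cells* and the $k$-subsets $f$ *faces*. An $m$-uniform hypergraph is a set of cells, its edges, and is identified with its indicator array $A=(A_e)$. Under $\mathbb P_p$, the $A_e$ are independent Bernoulli variables with means $p_e$. For $S\subset\mathcal V$ and $\rho>1$, the law $\mathbb P_{p,S,\rho}$ is obtained by replacing $p_e$ with $\rho p_e$ for all $e\subset S$.

The array $p$ is unknown and belongs to the log-linear model
$$
\mathcal P_k=\Big\{p:\ p_e=\prod_{f\subset e}W_f\le 1\ \text{ for some weights } W_f>0\Big\}.
$$
These models are nested: $\mathcal P_1\subset\dots\subset\mathcal P_{m-1}$. The first allows each vertex its own popularity. The second also allows each pair its own affinity, and the last allows all interactions of order below $m$. Our hypotheses are
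$$
\begin{aligned}
H_0:&\quad A\sim\mathbb P_p\ \text{ for some }p\in\mathcal P_k,\\
H_1:&\quad A\sim\mathbb P_{p,S,\rho}\ \text{ for some }p\in\mathcal P_k,\ |S|=n,\ \rho>1 .
\end{aligned}\tag{1}
$$
Thus we ask whether some group is denser than its $k$-wise relations can explain.

Put $\mu_D=\sum_{e\subset D}p_e$ and $h(x)=(1+x)\log(1+x)-x$. We measure the signal by
$$
\Psi(p,S,\rho)=\max_{\emptyset\ne D\subset S}\frac{\mu_D\,h(\rho-1)}{|D|\log(N/|D|)} .
$$
Let $\mathcal A(q,\kappa,\lambda)$ consist of the alternatives in (1) such that
$$
p_e\ge q\ \text{ for all }e,\qquad p_e\le\kappa q\ \text{ for all }e\subset S,\qquad \Psi(p,S,\rho)\ge\lambda .
$$
The risk of a possibly randomized test $T\in\{0,1\}$ is
$$
\phi_N(T)=\sup_{p\in\mathcal P_k}\mathbb P_p(T=1)+\sup_{\mathcal A(q,\kappa,\lambda)}\mathbb P_{p,S,\rho}(T=0).
$$
The parameters $n,q,\kappa$ may depend on $N$. A test is asymptotically powerful if $\phi_N(T)\to0$, and asymptotically powerless if $\liminf\phi_N(T)\ge1$.

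Throughout, set
$$
R=\binom mk,\qquad b=\frac{m-k}{R-1},\qquad \alpha=m-k+b=\frac{(m-k)R}{R-1}.
$$
We show that the detection boundary is $\lambda=1$ when $q\gg N^{-\alpha}$. When $k\ge2$ and $q\ll N^{-\alpha}$, no fixed $\lambda$ suffices. Corollary 3.2 gives the precise statement. For example, in a $3$-uniform hypergraph with $\binom N2$ unknown pair weights, the transition occurs at about $N^{3/2}$ edges. Just above this point almost no pair lies in an edge, so estimating the weights is not an option.

For homogeneous $p$, sharp boundaries are due to Arias-Castro and Verzelen [1] for graphs and to Yuan and Shang [14] for hypergraphs. Bogerd et al. [2] found the boundary $\Psi=1$ for heterogeneous graphs with known $p$ and $n\le N^{1/2-\delta}$, under regularity conditions. Yuan and Shang [15], our starting point, extended it to hypergraphs. Both papers adapt to unknown $p$ only in the rank-one model, by estimating $\mu_D$. Other work with unknown vertex weights includes [8, 9, 11]. Inference on regression coefficients in the presence of multi-way fixed effects is studied in [16].

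For $k=2$, the exponent $\alpha=m(m-1)/(m+1)$ has appeared in a different problem. Bresler, Guo, Polyanskiy and Yao [4], following [3], showed that it is the threshold for reconstructing a homogeneous random hypergraph from its weighted graph projection. Our Lemmas 4.1 and 4.3 are counterparts, for general $k$, of the two sides of their theorem, and their proofs share the ideas of exploring components and counting spurious cliques. The main new step is Lemma 4.4, which controls the information lost by conditioning at the large-deviation scale that a scan requires.

Section 2 proves the two impossibility results. Section 3 constructs the test, and Section 4 contains the lemmas. The letters $C,c$ denote positive constants that depend only on $m$, $k$ and, in Section 3, on $\epsilon$.

## 2. Detection boundary when $p$ is unknown

The first obstruction comes from sparsity alone.

**Theorem 2.1.** *Let $2\le k<m$, and let $\tilde p$ be any array with $\max_e\tilde p_e=o(N^{-\alpha})$. Then, uniformly over all tests $T$,*
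$$
\mathbb P_{\tilde p}(T=1)\le\sup_{p\in\mathcal P_k}\mathbb P_p(T=1)+o(1).
$$

The test may depend on $\tilde p$, so knowing $S$ and $\rho$ does not help. The theorem covers every departure from $\mathcal P_k$ with independent edges, of which a dense subhypergraph is one example. The null arrays in the proof are very uneven, but they still satisfy $\max_ep_e=o(1)$.

To interpret $\alpha$, suppose that every cell has probability $q$. A face lies in an edge with probability of order $qN^{m-k}$, when this is small. All $R$ faces of a cell are then covered by other edges with probability about $(qN^{m-k})^R$. This equals $q$ exactly when $q=N^{-\alpha}$.

**Proof of Theorem 2.1.** Call a nonzero real array $x=(x_e)$ a *trade* if $\sum_{e\supset f}x_e=0$ for every face $f$. Call a hypergraph $B$ *rigid* if no trade has $\{e:x_e<0\}\subset B$.

If $B$ is rigid, there are real numbers $\beta_f$ with
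$$
\sum_{f\subset e}\beta_f=0\quad(e\in B),\qquad \sum_{f\subset e}\beta_f\le-1\quad(e\notin B).
$$
Otherwise Farkas' lemma would give a trade that is nonnegative outside $B$. In the terminology of [7], $B$ is a facial set.

Choose $\eta\to0$ with $\max_e\tilde p_e\le\eta^2N^{-\alpha}$. For rigid $B$ and $t>0$, the weights $W_f=\eta^{1/R}\exp(t\beta_f)$ define an element of $\mathcal P_k$. It converges to $(\eta B_e)_e$ as $t\to\infty$. Hence
$$
\mathbb P_{\eta B}(T=1)\le\sup_{p\in\mathcal P_k}\mathbb P_p(T=1).
$$
Now draw $B$ from $\mathbb P_{\tilde p/\eta}$. The average of $\mathbb P_{\eta B}$ over $B$ is $\mathbb P_{\tilde p}$, and $B$ is rigid with probability $1-o(1)$ by Lemma 4.1. ∎

The second obstruction comes from a weak signal.

**Theorem 2.2.** *Let $1\le k<m$ and $\kappa\ge2$, and suppose*
$$
n=o(N),\qquad q=o(1),\qquad n^{m-1}q/\log(N/n)\to\infty. \tag{2}
$$
*If $\lambda\in(0,1)$ is fixed, all tests are asymptotically powerless.*

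The last condition in (2) is the density condition of Scenario 1 in [15]. The size $n$ may be anywhere up to $o(N)$. This would be false for known $p$, since the total number of edges beats the scan when $n\gg N^{m/(m+1)}$. The proof combines degree matching, as in [8, 9], with a truncated second moment, as in [1, 5].

**Proof of Theorem 2.2.** Write $\pi=n/N$, $\ell=\log(1/\pi)$ and $q_0=3q/2$. By (2), $n\to\infty$. Fix $\lambda'\in(\lambda,1)$ and define $\delta>0$ by
$$
\tfrac12q_0\tbinom nm\delta^2=K:=\lambda'n\ell .
$$
Then $\delta\to0$. The null array will be $p\equiv q_0$, with expectation $\mathbb E_0$.

*Matching the degrees.* Let $j=|e\cap S|$ for a uniformly random cell $e$. Then $\mathbb Ej$, $\mathbb Ej^2$ and $\operatorname{Var}j$ are of order $\pi$, and $P_m:=\mathbb P(j=m)\le\pi^m$. The function
$$
\beta\mapsto\mathbb E\big[(j-\mathbb Ej)\exp(\beta j)(1+\delta\mathbf 1_{j=m})\big]
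$$
is positive at $0$. On $[-1,0]$ it is at most $\beta\exp(-m)\operatorname{Var}j+m\delta P_m$. So it has a zero $\beta=O(\delta P_m/\pi)$. Put
$$
a=1\big/\mathbb E[\exp(\beta j)(1+\delta\mathbf 1_{j=m})]=1+O(\delta P_m),\qquad p^S_e=q_0\,a\exp(\beta|e\cap S|).
$$
We have $p^S\in\mathcal P_1$ and $p^S_e=(1+o(1))q_0$. Thus $(p^S,S,1+\delta)\in\mathcal A(q,\kappa,\lambda)$ for large $N$.

Write the edge probabilities of this alternative as $q_0(1+g_S(e))$. By construction,
$$
\sum_eg_S(e)=\sum_e|e\cap S|\,g_S(e)=0. \tag{3}
$$
Also $g_S=\delta\mathbf 1_{j=m}+O(|\beta|j+\delta P_m)$, so $\max|g_S|=o(1)$. The remainder has mean square $O(\delta^2P_m^2/\pi)=o(\delta^2P_m)$. For $|S\cap S'|=s$ define
$$
G(s)=\frac{q_0}{1-q_0}\sum_eg_S(e)g_{S'}(e).
$$
The Cauchy–Schwarz inequality gives
$$
G(s)=2K(s/n)^m+o(K)\qquad\text{uniformly in } s=0,\dots,n. \tag{4}
$$

*A bound for small overlaps.* Count cells by their intersections with the four parts cut out by $S$ and $S'$. This shows that $G$ is a polynomial in $s$ of degree at most $m$. By (4) and Lagrange interpolation at the points $\lfloor in/m\rfloor$, we have $|G''|\le C\ell/n$ on $[0,n]$.

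Now let $S,S'$ be independent and uniform. Put $\bar s=n\pi$ and $X=s-\bar s$. By (3) and symmetry, $\mathbb Eg_{S'}(e)=\mathbb E[g_{S'}(e)\mathbf 1_{i\in S'}]=0$ for every cell $e$ and vertex $i$. Therefore $\mathbb EG(s)=\mathbb E[XG(s)]=0$. Taylor expansion at $\bar s$ yields
$$
|G(\bar s)|\le\frac{C\ell}n\,\mathbb EX^2,\qquad |G'(\bar s)|\le\frac{C\ell}n\,\frac{\mathbb E|X|^3}{\mathbb EX^2}.
$$
The hypergeometric variable $s$ is distributed as a sum of independent Bernoulli variables [13]. Hence $\mathbb EX^2\le\bar s$ and $\mathbb EX^4\le\mathbb EX^2+3(\mathbb EX^2)^2$, which gives $\mathbb E|X|^3\le(1+2\sqrt{\bar s})\,\mathbb EX^2$. Since $s$ is a nonnegative integer, $|X|\le2(X^2+\bar s)$. Consequently, for some constant $C_1\ge1$,
$$
|G(s)|\le C_1(\ell/n)(X^2+\bar s). \tag{5}
$$

*The truncated second moment.* Let $L_S$ be the likelihood ratio of the alternative indexed by $S$. Fix $\eta>0$ with $(1+\eta)\lambda'<1$, and set
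$$
\tilde L_S=L_S\mathbf 1\{\log L_S\le(1+\eta)K\}.
$$
Under that alternative, $\log L_S$ has mean $(1+o(1))K$ and variance $O(K)$. So $\mathbb E_0\tilde L_S\to1$. By independence of the cells, $\mathbb E_0L_SL_{S'}\le\exp G(s)$. We average $\mathbb E_0\tilde L_S\tilde L_{S'}$ over three ranges of $s$. We use $c_1=1/(8C_1)$ and $\mathbb P(s=i)\le(3n\pi/i)^i$.

First let $s\le n\sqrt\pi$. By Bernstein's inequality, $V=X^2\mathbf 1\{s\le n\sqrt\pi\}/(4n\sqrt\pi)$ satisfies $\mathbb P(V\ge y)\le2\exp(-y)$. On this range, (5) gives $G(s)\le C_1\ell\pi+4C_1\ell\sqrt\pi\,V$. Since $\ell\sqrt\pi\to0$, the contribution is at most $1+o(1)$.

Next let $n\sqrt\pi<s\le c_1n$. Then (5) gives $G(s)\le2C_1\ell s^2/n\le\ell s/4$. The contribution is at most $\sum_{i\ge1}(3\pi^{1/4})^i=o(1)$.

Finally let $y=s/n>c_1$ and $t=1/(1+y^m)$. A second-order expansion in each cell, together with (4), gives
$$
\log\mathbb E_0(L_SL_{S'})^t\le t(t-1)G(n)+t^2G(s)+o(K)=o(K).
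$$
Since $2(1-t)\le2y^2/(1+y^2)\le y$, it follows that
$$
\mathbb E_0\tilde L_S\tilde L_{S'}\le\exp\{2(1-t)(1+\eta)K+o(K)\}\le\exp\{(1+\eta+o(1))\lambda's\ell\}.
$$
Here $\mathbb P(s=i)\le(3\pi/c_1)^i$, so this range also contributes $o(1)$.

Let $L$ and $\tilde L$ be the averages of $L_S$ and $\tilde L_S$ over $S$. We have shown that $\mathbb E_0\tilde L\to1$ and $\mathbb E_0\tilde L^2\le1+o(1)$. Since $\tilde L\le L$, this gives $\mathbb E_0|L-1|\to0$. Every test therefore has risk at least $1-o(1)$. ∎

## 3. An adaptive test

For a hypergraph $y$, let $y_D=\sum_{e\subset D}y_e$, and let $\deg(y)=(\sum_{e\supset f}y_e)_f$ be its vector of codegrees. We remove the unknown weights by conditioning on codegrees, as in exact tests for contingency tables [6]. This requires the odds, rather than the probabilities, to have product form. We arrange that by a randomization borrowed from case-cohort sampling [12].

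Fix $\epsilon\in(0,1)$ and put $\tau=\epsilon/4$. Mark each cell independently with probability $\tau$, and draw independent uniform variables $U_e\in[0,1]$. For $D\subset\mathcal V$ and $t\in(0,1]$, define
$$
Y_e=A_e\,\mathbf 1\{e\text{ is unmarked}\}\,\mathbf 1\{e\not\subset D\text{ or }U_e\le t\},
$$
$$
\Omega=Y\cup\{\text{marked cells}\},\qquad \mathcal F=\{y\subset\Omega:\deg(y)=\deg(Y)\}.
$$
The thinning parameter $t$ will reduce a strong signal to one near the boundary. For $\theta>0$ let
$$
T_{D,t,\theta}=\theta Y_D-\log\Big(\frac1{|\mathcal F|}\sum_{y\in\mathcal F}\exp(\theta y_D)\Big).
$$
Let $\mathcal G=\{iN^{-3m}:1\le i\le N^{3m+1}\}$. The *conditional scan test* $\widehat T$ rejects $H_0$ if
$$
T_{D,t,\theta}\ge\log\binom N{|D|}+(6m+3)\log N \tag{6}
$$
for some nonempty $D$ and some $t,\theta\in\mathcal G$ with $t\le1$. It uses none of $p,n,\rho,q,\kappa$. Like the scans in [2, 15], it is not computationally efficient.

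**Theorem 3.1.** *Let $1\le k<m$. For every $N$ and $p\in\mathcal P_k$, we have $\mathbb P_p(\widehat T=1)\le1/N$. If $\lambda=1+\epsilon$, $\kappa\ge1$ and*
$$
\kappa\,n^{m-1}q\ge\log\frac Nn,\qquad \kappa^{12}=o\Big(\min\Big\{\frac Nn,\ \frac1q,\ qN^\alpha\Big\}\Big), \tag{7}
$$
*then $\widehat T$ is asymptotically powerful.*

The three theorems give the following phase diagram.

**Corollary 3.2.** *Let $\kappa\ge2$ and $\lambda>0$ be fixed, and assume (2).*

1. *If $qN^\alpha\to\infty$, an asymptotically powerful test exists when $\lambda>1$, and all tests are asymptotically powerless when $\lambda<1$.*
2. *If $k\ge2$ and $qN^\alpha\to0$, all tests are asymptotically powerless, whatever the value of $\lambda$.*

Part 1 follows from Theorems 2.2 and 3.1. For part 2, condition (2) ensures that $\mathcal A(q,\kappa,\lambda)$ contains an alternative with $p\equiv q$ and $\rho\to1$, and Theorem 2.1 applies to it. Both regimes are compatible with (2), because $\alpha<m-1$ when $k\ge2$. We do not treat the window $q\asymp N^{-\alpha}$.

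Condition (7) allows $\kappa$ to grow as a power of $N$; we have not optimized the exponent $12$. No upper bound is placed on $p_e$ outside $S$. For $k=1$, neither (7) nor the rank-one assumption of [15] implies the other.

We outline the proof before giving it. The statistic $T_{D,t,\theta}$ is a log-likelihood ratio of the data minus the corresponding log-likelihood ratio of $Z=(\Omega,\deg(Y))$. We must show that the second term is negligible.

To state this, call arrays $(\omega,u,v)$ *admissible* if $0\le u_e\le u_e+v_e\le\omega_e\le1$. Let $Q_{\omega,u}$ be the law of $Z$ when $Y\subset\Omega$ are generated independently over cells, with $\mathbb P(e\in\Omega)=\omega_e$ and $\mathbb P(e\in Y)=u_e$. Define
$$
\Phi(\omega,u,v)=\mathrm{KL}(Q_{\omega,u+v}\,\|\,Q_{\omega,u}).
$$
A scalar argument denotes a constant array. For the full data $(\Omega,Y)$, the natural bound on the divergence is of order $\sum_ev_e^2/u_e$. Lemma 4.3 shows that $\Phi$ is much smaller than this when $v$ is supported on one cell. Lemma 4.4 extends the conclusion to any $v$ supported on $o(N)$ vertices.

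**Proof of Theorem 3.1.** *Type I error.* Fix $D,t,\theta$. Given $\Omega$, the variables $Y_e$, $e\in\Omega$, are independent with odds $(1-\tau)p_et^{\mathbf 1\{e\subset D\}}/\tau$. Both $|y|$ and $\prod_{e\in y}p_e$ are functions of $\deg(y)$. So, given $Z$, the law of $Y$ on $\mathcal F$ is proportional to $t^{y_D}$.

Since $t^{y_D}$ is nonincreasing and $\exp(\theta y_D)$ is increasing in $y_D$, Chebyshev's association inequality gives $\mathbb E\exp(T_{D,t,\theta})\le1$. There are $N^{6m+1}$ pairs $(t,\theta)$ and $N$ sizes of $D$. Markov's inequality and a union bound show that the rejection probability is at most $1/N$.

*Choice of $D$ and $t$.* Take any sequence of alternatives in $\mathcal A(q,\kappa,1+\epsilon)$, and write $\ell=\log(N/n)$. By (7), $n\to\infty$ and $\ell\to\infty$. Since $\alpha\le m$, we also have $\rho\le1/q\le N^m$ eventually. Define $\rho^*>1$ by $\mu_Sh(\rho^*-1)=(1+\epsilon)n\ell$.

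If $\rho<\rho^*$, let $D$ attain the maximum in $\Psi$ and take $t=1$. If $\rho\ge\rho^*$, take $D=S$ and let $t$ be the largest grid point not exceeding $\rho^*/\rho$. In the latter case $0\le\rho^*-t\rho\le N^{-2m}$, while $(\rho^*-1)^2\ge2h(\rho^*-1)\ge N^{-m}$. Hence $h(t\rho-1)\sim h(\rho^*-1)$.

In both cases put $r=t\rho$, $K_D=\mu_Dh(r-1)$ and $K_S=\mu_Sh(r-1)$. Then
$$
K_D\ge(1+\epsilon-o(1))|D|\log(N/|D|),\qquad K_S\le2n\ell,\qquad \mu_D/|D|\ge\mu_S/n. \tag{8}
$$
The last inequality implies $\kappa|D|^{m-1}\ge cn^{m-1}$. The second, with (7), implies $h(r-1)\le C\kappa$. Therefore
$$
K_S\le\frac n{|D|}K_D\le C\kappa K_D,\qquad r\le C\kappa,\qquad \max_{e\subset S}rp_e\le C\kappa^2q=o(1). \tag{9}
$$
Moreover $K_D\le C\kappa^2q|D|^m$, so (8) forces $|D|\to\infty$. It follows that $\log N=o(K_D)$, and that the right side of (6) is at most $(1+o(1))|D|\log(N/|D|)$.

Rounding $\theta=\log r$ to the grid changes the statistic by at most $1$. Since $(1-\tau)(1+\epsilon)>1$, it suffices to prove
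$$
T_{D,t,\log r}\ge(1-\tau-o_P(1))K_D. \tag{10}
$$

*Decomposition.* Put $\xi_e=(1-\tau)p_e$ and $r_e=r^{\mathbf 1\{e\subset S\}}$. Under the true law $P$ of $(\Omega,Y)$,
$$
P(e\in Y)=r_e\xi_e,\qquad P(e\in\Omega)=\omega_e:=\tau+r_e\xi_e.
$$
Let $P_0$ and $P_1$ give $\Omega$ this same law. Given $\Omega$, let the $Y_e$ be independent, with odds $\xi_e/\tau$ under $P_0$ and $r^{\mathbf 1\{e\subset D\}}\xi_e/\tau$ under $P_1$. Given $Z$, the first law is uniform on $\mathcal F$ and the second is proportional to $r^{y_D}$. Writing a superscript for the law of $Z$, we get
$$
T_{D,t,\log r}=\log\frac{dP_1}{dP_0}-\log\frac{dP_1^Z}{dP_0^Z}. \tag{11}
$$

*The first term.* It equals
$$
\sum_{e\subset D}\big[Y_e\log r-\mathbf 1\{e\in\Omega\}\log(1+a_e)\big],\qquad a_e=\frac{(r-1)\xi_e}{\tau+\xi_e}.
$$
We use $h(x)\le x^2/2$ and $(r-1)^2\le2rh(r-1)$. Under $P$, the summand has mean
$$
\xi_eh(r-1)-(\tau+\xi_e)h(a_e)\ge\xi_eh(r-1)(1-r\xi_e/\tau).
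$$
By (9), the total mean is at least $(1-\tau-o(1))K_D$. The variance is at most
$$
2\sum_{e\subset D}(r\xi_e\log^2r+a_e^2)\le C(1+\log r)K_D=o(K_D^2).
$$
So the first term is at least $(1-\tau-o_P(1))K_D$.

*The second term.* Write it as $\log(dP_1^Z/dP^Z)+\log(dP^Z/dP_0^Z)$. For any law $Q$, we have $\mathbb E_P[\log(dQ/dP^Z)]_+\le1$. Applying this to $Q=P_1^Z$ and $Q=P_0^Z$ gives
$$
\mathbb E_P\Big[\log\frac{dP_1^Z}{dP_0^Z}\Big]_+\le\mathrm{KL}(P^Z\|P_0^Z)+2=\Phi(\omega,u,v)+2,
$$
where
$$
u_e=\frac{\omega_e\xi_e}{\tau+\xi_e}\ge\frac q2,\qquad 0\le v_e=\frac{\tau(r_e-1)\xi_e}{\tau+\xi_e}\le(r-1)p_e\mathbf 1\{e\subset S\}.
$$
Note that $\omega_e-\tau=u_e+v_e$. Lemma 4.2, applied to $(\tau,q/2,v)$ and $(\omega-\tau,u-q/2,0)$, gives $\Phi(\omega,u,v)\le\Phi(\tau,q/2,v)$.

By (8) and (9),
$$
\sum_e\frac{v_e^2}{q/2}\le2\kappa(r-1)^2\mu_S\le C\kappa^2K_S\le C\kappa^3K_D,
$$
$$
\max_z\sum_{e\ni z}\frac{v_e^2}{q/2}\le C\kappa^2(r-1)^2\frac{\mu_S}n\le C\kappa^3\ell .
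$$
So Lemma 4.4 applies with $J\le C\kappa^3$. Since $q/(qN^{m-k})^R=(qN^\alpha)^{1-R}$, it yields
$$
\frac{\Phi(\tau,q/2,v)}{K_D}\le C\kappa^3\Big(\frac nN+q+\frac{\kappa^{3R}}{(qN^\alpha)^{R-1}}\Big)^{1/2}.
$$
The right side tends to zero by (7), because $6+3R\le12(R-1)$. By Markov's inequality, the second logarithm in (11) is at most $o_P(K_D)$. This proves (10). ∎

## 4. Proof of additional lemmas

The sequence $j\mapsto\binom jk$ is convex for $j\ge k$. Comparing it with its chord gives
$$
b\Big(\binom jk-1\Big)\le j-k\qquad(k\le j\le m). \tag{12}
$$
The inequality is strict when $k\ge2$ and $k<j<m$.

**Lemma 4.1.** *Let $2\le k<m$. If $B$ has independent edges with probabilities at most $\eta N^{-\alpha}$, where $\eta\to0$, then $B$ is rigid with probability $1-o(1)$.*

**Proof.** *Trades have few vertices.* Let $x$ be a trade and $H=\{e:x_e<0\}$, which is nonempty. Summing over faces shows that $\sum_{e\supset I}x_e=0$ whenever $|I|\le k$.

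Let $z$ be a vertex of $H$, and let $e_1,\dots,e_t$ be the edges of $H$ through it. Some cell $e^*\ni z$ has $x_{e^*}>0$. Pick $z_i\in e^*\setminus e_i$. The set $\{z,z_1,\dots,z_t\}$ lies in $e^*$ but in no edge of $H$, so it has more than $k$ elements. Thus $t\ge k$. If $H$ has $s$ edges and $w$ vertices, it follows that
$$
w\le ms/k\le\alpha s. \tag{13}
$$
Indeed, $m/k=\alpha$ if $k=m-1$, and $m/k\le m-k$ if $2\le k\le m-2$.

*An exploration.* Suppose $H\subset B$. For a hypergraph $H'$, let $\partial H'$ be the set of faces of its edges. Every face of a cell in the support of $x$ belongs to $\partial H$.

We grow $H'\subset H$ from one edge. Vertices are labelled as they appear. We keep a list of $\partial H'$, appending new faces in lexicographic order of their labels. A face $f\in\partial H'$ is *open* if it lies in

(a) an edge of $H\setminus H'$, or

(b) a cell $e^*$ with $x_{e^*}\ne0$ that has a face outside $\partial H'$.

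At each step take the first open face $f$. In case (a), add such an edge. Otherwise add a minimal family $e_1,\dots,e_t\in H$ covering the faces of $e^*$ outside $\partial H'$; here $1\le t\le R-1$. Stop when no face is open or $|H'|\ge\log N$. A face that is not open never becomes open, so the list positions of the chosen faces are nondecreasing.

For a step, let $\Delta$ be the number of new vertices minus $\alpha$ times the number of new edges. In case (a), $\Delta\le m-k-\alpha<0$. In case (b), let $i\ge k$ be the number of old vertices in $e^*$, and let $j_l=|e_l\cap e^*|\ge k$. Then $\sum_l\binom{j_l}k\ge R-\binom ik$, and (12) gives
$$
\Delta\le m-i+\sum_l(m-j_l-\alpha)\le m-i-b\sum_l\binom{j_l}k\le b\Big(\binom ik-1\Big)-(i-k)\le0.
$$
The last inequality is strict if $k<i<m$, and the third is strict if $i=m$. The first is strict if a new edge contains an old vertex outside $e^*$. Hence a step with $\Delta=0$ uses no old vertices other than those of $f$. Call all other steps *exceptional*. They have $\Delta\le-1/(R-1)$, since $(R-1)\Delta$ is an integer.

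*Counting.* Suppose the final $H'$ has $s\le\log N+R$ edges and $w$ vertices, and that $y<s$ steps were exceptional. Then
$$
w-\alpha s\le m-y/(R-1).
$$
Its isomorphism type is determined by three pieces of data:

- the number of steps, and one of boundedly many patterns for each step;
- the old vertices used in each exceptional step, with at most $(ms)^{mR}$ choices per step;
- the positions of $f$ in the remaining steps, a nondecreasing sequence in $\{1,\dots,Rs\}$, with at most $2^{(R+1)s}$ choices.

There are thus at most $C^s(ms)^{mRy}$ types for given $(s,y)$. Each occurs in $B$ with probability at most $\eta^sN^{w-\alpha s}$.

For large $N$ we have $(ms)^{mR}\le N^{1/(2R-2)}$. If $y>2m(R-1)$, it follows that $(ms)^{mRy}N^{w-\alpha s}\le1$.

If $y\le2m(R-1)$, then $(ms)^{mRy}\le C^s$, and there are two possibilities. If $s\ge\log N$, then $N^{w-\alpha s}\le N^m\le C^s$. Otherwise no face is open. The restriction of $x$ to cells with a face in $\partial H'$ is then a trade whose negative cells are exactly $H'$. So $N^{w-\alpha s}\le1$ by (13).

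In every case the pair $(s,y)$ contributes at most $(C\eta)^s$. The probability that $B$ is not rigid is at most $\sum_{s\ge1}s(C\eta)^s=o(1)$. ∎

**Lemma 4.2.** *If $(\omega,u,v)$ and $(\omega',u',v')$ are admissible and $\omega+\omega'\le1$, then*
$$
\Phi(\omega+\omega',u+u',v+v')\le\Phi(\omega,u,v)+\Phi(\omega',u',v').
$$

**Proof.** Assign each cell independently to $\Omega$, to $\Omega'$ or to neither, with probabilities $\omega_e$, $\omega'_e$ and $1-\omega_e-\omega_e'$. Given these disjoint sets, generate $Y\subset\Omega$ and $Y'\subset\Omega'$ independently, as in the two experiments. The pair $(\Omega,\Omega')$ has the same law under both hypotheses. Hence the divergence for $(\Omega,\Omega',\deg Y,\deg Y')$ equals the right side. The left side is the divergence for its function $(\Omega\cup\Omega',\deg Y+\deg Y')$. ∎

**Lemma 4.3.** *Let $\omega,u$ be positive scalars with $x=u/\omega\le1/2$. Let $(\omega,u,v)$ be admissible, with $v$ supported on one cell $e$. Then*
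$$
\Phi(\omega,u,v)\le C\Lambda^{-1/2}\,\frac{v_e^2}u,\qquad \Lambda=\frac{\min\{1,uN^{m-k}\}^R}{x}.
$$

**Proof.** Under $Q_{\omega,u}$, condition on $e\in\Omega$. Let $F_i$ be the law of $Z$ given also $Y_e=i$, and let $F=(1-x)F_0+xF_1$. Adding $v$ changes $F$ into $F+\frac{v_e}{\omega(1-x)}(F_1-F)$, and changes nothing when $e\notin\Omega$. Bounding KL by the chi-square divergence gives
$$
\Phi(\omega,u,v)\le\frac{4v_e^2}u\sum_zF_1(z)\frac{xF_1(z)}{F(z)}.
$$
The sum is at most $1$, so we may assume that $\Lambda$ exceeds a large constant. Since $xF_1\le F$ and $F_0\le2F$, every $M\ge0$ satisfies
$$
\sum_zF_1\frac{xF_1}F\le2xM+\sum_z(F_1-MF_0)_+. \tag{14}
$$

Let $\Gamma$ be a set of cells not containing $e$. Let $G_\Gamma$ be the law of the codegree vector of a random subset of $\Gamma$ that keeps each cell independently with probability $x$. Let $G_\Gamma^+$ be its translate by $\deg(\{e\})$, and set
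$$
\delta_M(\Gamma)=\sum(G_\Gamma^+-MG_\Gamma)_+.
$$
The last sum in (14) is $\mathbb E\,\delta_M(\Omega\setminus\{e\})$.

*Step 1: submultiplicativity.* For disjoint $\Gamma,\Gamma'$,
$$
\delta_{M+M'}(\Gamma\cup\Gamma')\le\delta_M(\Gamma)\,\delta_{M'}(\Gamma'). \tag{15}
$$
To see this, let $\zeta=(G_\Gamma^+-MG_\Gamma)_+$ and define $\zeta'$ likewise. Since $\zeta\le G^+_\Gamma$, it is the translate of a measure $\zeta_0\le G_\Gamma$. Then
$$
G_\Gamma^+*G_{\Gamma'}\le MG_{\Gamma\cup\Gamma'}+\zeta_0*G^+_{\Gamma'}\le(M+M')G_{\Gamma\cup\Gamma'}+\zeta_0*\zeta',
$$
which proves (15). Taking $M'=0$ shows that $\delta_M$ is nonincreasing in $\Gamma$.

*Step 2: an entropy bound.* Let $\Gamma$ contain each cell other than $e$ independently with probability $\omega'$. Put $u'=x\omega'$ and $d=u'N^{m-k}$. We claim that, for a suitable constant $C_0\ge1$,
$$
d\le1\ \text{ and }\ x\le d^R/C_0\quad\Longrightarrow\quad\mathbb E\,\delta_{C_0d^{-R}}(\Gamma)\le\tfrac12. \tag{16}
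$$
Within this step, $F_0,F_1,F$ refer to the experiment $Q_{\omega',u'}$. Write $\mathsf I$ for mutual information and $\mathsf H$ for entropy. The coordinates of $Y$ are independent given $\Omega$, so by symmetry
$$
\binom Nm u'\,\mathrm{KL}(F_1\|F)\le\sum_{e'}\mathsf I(Y_{e'};\deg Y\mid\Omega)\le\mathsf I(Y;\deg Y\mid\Omega)\le\sum_f\mathsf H(\deg_fY).
$$
Each codegree has mean $\bar d=u'\binom{N-k}{m-k}\in[cd,d]$. Comparison with the geometric law bounds its entropy by $\bar d(\log(1/\bar d)+2)$. Since $\binom Nk\bar d=R\binom Nmu'$, we obtain
$$
\mathrm{KL}(F_1\|F)\le R\log(1/d)+C. \tag{17}
$$

The law $F_1$ is supported on the event $\mathcal K$ that every face of $e$ has positive codegree. From $u'\le x\le d^R$ we get $N^{-1}\le d^{1/b}$. Fix $I\subset e$ with $k\le|I|=j<m$. By (12), the probability that some edge of $Y$ meets $e$ exactly in $I$ is at most
$$
u'N^{m-j}=dN^{k-j}\le d^{1+(j-k)/b}\le d^{\binom jk}.
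$$
These events are independent for different $I$. If $\mathcal K$ holds and $Y_e=0$, they occur for a family of sets $I$ that covers all $R$ faces of $e$. There are boundedly many such families. Hence $F(\mathcal K)\le x+Cd^R\le C_2d^R$.

Under $F_1$, let $V=\log(C_2d^RF_1/F)$. Then $\mathbb EV\le C$ by (17), and $\mathbb E\exp(-V)\le1$ by the bound on $F(\mathcal K)$. So $\mathbb EV_+\le C+1$. By Markov's inequality there is a constant $C_3\ge1$ such that, with $F_1$-probability at least $1/2$,
$$
F_1\le C_3d^{-R}F\le C_3d^{-R}(F_0+xF_1).
$$
Take $C_0=2C_3$. When $x\le d^R/C_0$, this inequality implies $F_1\le C_0d^{-R}F_0$, which proves (16).

*Step 3: amplification.* Let $l=\lceil\log_2\Lambda\rceil$. Choose $\omega'\le\omega/l$ so that $d=\min\{1,uN^{m-k}\}/l$. Then $x/d^R=l^R/\Lambda$, so (16) applies for large $\Lambda$.

Inside $\Omega\setminus\{e\}$, construct disjoint sets $\Gamma_1,\dots,\Gamma_l$, independently over cells, so that each cell falls in $\Gamma_i$ with probability $\omega'$. The indicators of independent multinomial trials are negatively associated [10]. Consequently, for nonnegative nonincreasing functions of disjoint groups of these indicators, the mean of the product is at most the product of the means. With $M=lC_0d^{-R}$, (15) and (16) give
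$$
\mathbb E\,\delta_M(\Omega\setminus\{e\})\le\prod_{i=1}^l\mathbb E\,\delta_{C_0d^{-R}}(\Gamma_i)\le2^{-l}\le1/\Lambda.
$$
Also $xM=C_0l^{R+1}/\Lambda\le C\Lambda^{-1/2}$. Substituting in (14) completes the proof. ∎

**Lemma 4.4.** *Let $0<\omega\le1$ and $u>0$ be scalars. Let $v\ge0$ be supported on the cells of a set $S$ with $|S|=n\le N/2$, and suppose $u+v_e\le2^{-m-1}\omega$ for all $e$. Put $\nu=\lfloor N/n\rfloor$, and let $J\ge1$ be an integer such that*
$$
\max_{z\in S}\sum_{e\ni z}\frac{v_e^2}u\le\frac J4\log\nu.
$$
*Then*
$$
\Phi(\omega,u,v)\le C\big(\nu^{-1/2}+\Lambda_J^{-1/2}\big)\sum_e\frac{v_e^2}u,\qquad \Lambda_J=\frac\omega u\min\Big\{1,\frac{uN^{m-k}}J\Big\}^R.
$$

**Proof.** By Lemma 4.2, $\Phi(\omega,u,v)\le J\,\Phi(\omega/J,u/J,v/J)$. This rescaling divides each $v_e^2/u$ by $J$, so it suffices to treat $J=1$.

For $I\subset S$ with $|I|\le m$, let $v^I$ be the restriction of $v$ to cells containing $I$. Put
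$$
\omega_j=2^{-j}\omega,\qquad \Phi_I=\Phi(\omega_{|I|},u,v^I),\qquad \chi_I=\sum_{e\supset I}v_e^2/u,
$$
and abbreviate $I\cup\{z\}$ to $I+z$. We claim that, for $|I|=j<m$,
$$
\Phi_I\le\sum_{z\in S\setminus I}\big(\Phi_{I+z}+2\nu^{-1/2}\chi_{I+z}\big). \tag{18}
$$
Since $\sum_z\chi_{I+z}\le m\chi_I$, iterating (18) from $I=\emptyset$ gives
$$
\Phi_\emptyset\le m!\sum_{e\subset S}\Phi_e+C\nu^{-1/2}\chi_\emptyset .
$$
Lemma 4.3 bounds each $\Phi_e$ by $C\Lambda_1^{-1/2}\chi_e$, and the result follows.

It remains to prove (18). We do so by moving the vertices of $S\setminus I$ to random positions. Choose disjoint sets $\mathcal V_z\ni z$ of size $\nu$, one for each $z\in S$. Let $\sigma(z)=z$ for $z\in I$, and let the other $\sigma(z)$ be independent and uniform on $\mathcal V_z$. Write $\sigma v^I$ for the relabelled array.

Given $\sigma$, draw $Z$ from $P_\sigma=Q_{\omega_j,u+\sigma v^I}$. Let $\bar P$ be the marginal law of $Z$, and let $Q=Q_{\omega_j,u}$. The law $Q$ is invariant under permutations of the vertices, so $\mathrm{KL}(P_\sigma\|Q)=\Phi_I$ for every $\sigma$. Therefore
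$$
\Phi_I=\mathsf I(\sigma;Z)+\mathrm{KL}(\bar P\|Q). \tag{19}
$$

Consider the first term. Since the coordinates of $\sigma$ are independent,
$$
\mathsf I(\sigma;Z)\le\sum_{z\in S\setminus I}\mathsf I\big(\sigma(z);Z\mid\sigma(z'),\,z'\ne z\big).
$$
The $z$-th summand is at most the average divergence of $P_\sigma$ from any law that does not depend on $\sigma(z)$. We use the law $Q_{\omega_j,\,u+\sigma(v^I-v^{I+z})}$. After undoing the relabelling, this divergence is
$$
\Phi(\omega_j,\ u+v^I-v^{I+z},\ v^{I+z})\le\Phi(\omega_{j+1},u,v^{I+z})+\Phi(\omega_{j+1},v^I-v^{I+z},0)=\Phi_{I+z},
$$
where the inequality is Lemma 4.2.

For the second term in (19), reveal all of $(\Omega,Y)$. Then bound KL by the logarithm of the second moment of the likelihood ratio. With $\sigma'$ an independent copy of $\sigma$, this gives
$$
\mathrm{KL}(\bar P\|Q)\le\log\mathbb E\prod_e\Big(1+\frac{(\sigma v^I)_e(\sigma'v^I)_e}{u(1-u/\omega_j)}\Big).
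$$
The sets $\mathcal V_z$ are disjoint, so $\sigma(e)=\sigma'(e')$ forces $e=e'$ and $\sigma=\sigma'$ on $e$. Every cell containing $I$ also contains a vertex outside $I$, and $u/\omega_j\le1/2$. Hence the product is at most
$$
\exp\Big(2\sum_{z\in S\setminus I}\chi_{I+z}\mathbf 1\{\sigma(z)=\sigma'(z)\}\Big).
$$
The indicators are independent with mean $1/\nu$, and $\exp(2\chi_{I+z})\le\sqrt\nu$ by assumption. Thus
$$
\mathrm{KL}(\bar P\|Q)\le\sum_{z\in S\setminus I}\frac{\exp(2\chi_{I+z})-1}\nu\le2\nu^{-1/2}\sum_{z\in S\setminus I}\chi_{I+z}.
$$
Together with (19), this proves (18). ∎
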